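# A SHORT PROOF OF FIRST-ORDER ERROR ESTIMATES FOR DISCRETIZED ELLIPTIC CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract** Linear-quadratic elliptic control problems with constant control bounds and a positive control cost are studied. Only the control is discretized. The first-order $L^2$-error estimates of Casas and Tröltzsch, for step functions and for piecewise linear boundary controls in the plane, are derived from one inequality between real numbers. Neither the regularity of the optimal control nor its active set enters the proof. The domain is Lipschitz. For boundary control, the leading coefficients must be Lipschitz, and either they are symmetric or the boundary is of class $C^{1,1}$.

**Keywords:** Control constraints, boundary control, discretization error, partition of unity

## Introduction

This note concerns the problem $(P)$ of minimizing

$$f(u)=\lambda_\Omega\|y-y_\Omega\|^2_{L^2(\Omega)}+\lambda_\Gamma\|y-y_\Gamma\|^2_{L^2(\Gamma)}+\lambda\|u\|^2_{L^2(E)}$$

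over $U^{ad}=\{u\in L^2(E)\mid u_a\le u\le u_b \text{ a.e.}\}$. The control acts on $E=\Omega$ or on $E=\Gamma=\partial\Omega$, and the state $y\in H^1(\Omega)$ is the weak solution of

$$\begin{aligned}
Ay&=bu \ \text{ in }\Omega, &\quad \partial_{\nu_A}y+\beta y&=0 \ \text{ on }\Gamma, &&\quad\text{if }E=\Omega,\\
Ay&=0 \ \text{ in }\Omega, &\quad \partial_{\nu_A}y+\beta y&=bu \ \text{ on }\Gamma, &&\quad\text{if }E=\Gamma.
\end{aligned}$$

The data are real numbers $\lambda>0$, $\lambda_\Omega,\lambda_\Gamma\ge0$, $u_a\le u_b$, and functions $y_\Omega\in L^2(\Omega)$, $y_\Gamma\in L^2(\Gamma)$, $b\in C^{0,1}(\bar E)$, $\beta\in C^{0,1}(\Gamma)$. The operator

$$Ay=-\sum_{i,j=1}^N D_i(a_{ij}D_jy)+a_0y$$

is uniformly elliptic with coefficients in $L^\infty(\Omega)$. We write $A^*$ for its formal adjoint and $\partial_{\nu_A}$ for the conormal derivative. Two assumptions hold throughout.

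**(A1)** *$\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded Lipschitz domain.*

**(A2)** *$a_0\ge0$ and $\beta\ge0$, and they do not both vanish almost everywhere.*

For boundary control we add a third.

**(A3)** *The $a_{ij}$ are Lipschitz. In addition, $\Gamma$ is of class $C^{1,1}$, or $a_{ij}=a_{ji}$ for all $i,j$.*

Let $\bar u$ solve $(P)$, and let $\bar u_\sigma$ minimize $f$ among the admissible discrete controls on a mesh of size $\sigma$. Casas and Tröltzsch, 2003, proved

$$\|\bar u-\bar u_\sigma\|_{L^2(E)}\le c\,\sigma$$

for step functions (their Theorems 1.2 and 1.3) and for continuous piecewise linear boundary controls with $N=2$ (their Theorems 2.1 and 2.2). We regard the piecewise linear case as their main result, but we prove all four theorems. The finite element estimates for the state equation, which they announce without proof, are not treated here.

Arguments of this kind go back to Falk, 1973; see also Geveci, 1979, and Arada et al., 2002. One needs an admissible discrete $v$ such that both $\|v-\bar u\|^2$ and the linear term $f'(\bar u)(v-\bar u)$ are of order $\sigma^2$. The linear term is the obstacle, and for piecewise linear controls it has been handled in several ways.

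- Casas and Tröltzsch alter the interpolant of $\bar u$ near the active set and estimate it case by case, for small $\sigma$.
- Casas and Raymond, 2006, use averages of $\bar u$ weighted by $f'(\bar u)$. Apel et al., 2018, employ both of these constructions.
- Rösch, 2006, and Casas and Mateos, 2008, sort the cells by the behavior of $\bar u$. They reach higher orders under stronger hypotheses.
- De los Reyes et al., 2008, prove a negative-norm estimate for the quasi-interpolant of Carstensen, 1999; see also Pfefferer and Vexler, 2024.

Each of these methods approximates $\bar u$ and therefore needs its regularity, which is normally drawn from the pointwise projection formula. We approximate the adjoint state by constants instead. The elementary inequality (1.5) then bounds the quadratic and the linear term together. This step is the contribution of the note, and we have not found it elsewhere. It replaces the projection formula, the regularity of $\bar u$, the classification of cells and the estimates for special interpolants. As in the original proof, classical regularity theorems for linear elliptic equations are quoted.

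The main result is Theorem 3.1. Its proof uses Section 1 only.

## 1. Approximation of controls by partitions of unity

### 1.1. The basic estimate

Put $Su=(\sqrt{\lambda_\Omega}\,y,\sqrt{\lambda_\Gamma}\,y|_\Gamma)$ and $y_d=(\sqrt{\lambda_\Omega}\,y_\Omega,\sqrt{\lambda_\Gamma}\,y_\Gamma)$. By (A1), (A2) and the Lax–Milgram lemma, $S:L^2(E)\to L^2(\Omega)\times L^2(\Gamma)$ is linear and bounded, and

$$f(u)=\|Su-y_d\|^2+\lambda\|u\|^2 .$$

Norms and inner products without subscript refer to these $L^2$-spaces.

Let $\phi_1,\dots,\phi_m\ge0$ be measurable functions with $\sum_i\phi_i=1$ a.e. on $E$, and set

$$U^{ad}_\sigma=\Big\{\sum_{i=1}^m c_i\phi_i\ \Big|\ u_a\le c_i\le u_b\Big\}\subset U^{ad}.\tag{1.1}$$

Both sets are nonempty, closed and convex. Hence the strongly convex functional $f$ has unique minimizers $\bar u\in U^{ad}$ and $\bar u_\sigma\in U^{ad}_\sigma$. With

$$w=-\lambda^{-1}S^*(S\bar u-y_d),$$

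the optimality condition $f'(\bar u)(u-\bar u)\ge0$ reads

$$(\bar u-w,\,u-\bar u)\ge0\qquad\forall u\in U^{ad}.\tag{1.2}$$

**Lemma 1.1** *For arbitrary real numbers $z_1,\dots,z_m$,*

$$\|\bar u-\bar u_\sigma\|^2\le\Big(1+\frac{\|S\|^2}{\lambda}\Big)\int_E\sum_{i=1}^m\phi_i\,(z_i-w)^2.\tag{1.3}$$

*Proof:* Define

$$D(u)=\|u-w\|^2-\|\bar u-w\|^2=\|u-\bar u\|^2+2(\bar u-w,\,u-\bar u).$$

Expanding the squares gives $f(u)-f(\bar u)=\|S(u-\bar u)\|^2+\lambda D(u)$, and (1.2) gives $\|u-\bar u\|^2\le D(u)$ on $U^{ad}$. Thus every $v\in U^{ad}_\sigma$ satisfies the usual comparison

$$\lambda\|\bar u_\sigma-\bar u\|^2\le f(\bar u_\sigma)-f(\bar u)\le f(v)-f(\bar u)\le(\|S\|^2+\lambda)\,D(v).\tag{1.4}$$

Take $v=\sum_ic_i\phi_i$, where $c_i$ is the point of $[u_a,u_b]$ nearest to $z_i$. For almost every $x$ we have $\bar u(x)\in[u_a,u_b]$, so $c_i$ lies between $\bar u(x)$ and $z_i$. Its distance from $w(x)$ is therefore at most the larger of their distances from $w(x)$, and

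$$(c_i-w(x))^2\le(\bar u(x)-w(x))^2+(z_i-w(x))^2.\tag{1.5}$$

By convexity of the square,

$$(v-w)^2\le\sum_i\phi_i\,(c_i-w)^2\le(\bar u-w)^2+\sum_i\phi_i\,(z_i-w)^2\quad\text{a.e. on }E.$$

Integration yields $D(v)\le\int_E\sum_i\phi_i(z_i-w)^2$. Insert this into (1.4). ■

The constraints have now been dealt with. What is left is to approximate the fixed function $w$ locally by constants, which need not respect the bounds.

### 1.2. The adjoint state

Let $\bar y$ be the state of $\bar u$, and let $\bar p\in H^1(\Omega)$ solve

$$A^*\bar p=F,\qquad\partial_{\nu_{A^*}}\bar p+\beta\bar p=g,\tag{1.6}$$

where $F=\lambda_\Omega(\bar y-y_\Omega)\in L^2(\Omega)$ and $g=\lambda_\Gamma(\bar y|_\Gamma-y_\Gamma)\in L^2(\Gamma)$. Testing (1.6) with the state of $u$, and the state equation with $\bar p$, we get $(S\bar u-y_d,Su)=(b\bar p,u)_{L^2(E)}$. Consequently,

$$w=-\lambda^{-1}\,b\,\bar p|_E .$$

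We quote two classical facts. In both, the $a_{ij}$ are Lipschitz, $q\in H^1(\Omega)$ and $A^*q\in L^2(\Omega)$.

**(R1)** *If $\Gamma$ is of class $C^{1,1}$ and $\partial_{\nu_{A^*}}q\in H^{1/2}(\Gamma)$, then $q\in H^2(\Omega)$, and so $q|_\Gamma\in H^{3/2}(\Gamma)$.* See McLean, 2000, Thms. 4.18 and 3.37, or Grisvard, 1985, Sect. 2.4.2.

**(R2)** *If $\Gamma$ is Lipschitz, $a_{ij}=a_{ji}$ and $\partial_{\nu_{A^*}}q\in L^2(\Gamma)$, then $q|_\Gamma\in H^1(\Gamma)$.* This theorem is due to Nečas; see McLean, 2000, Thm. 4.24.

Casas and Tröltzsch also use (R1). In place of (R2) they cite results for the Laplacian by Jerison and Kenig, 1981, and Grisvard, 1985.

**Lemma 1.2** *If $E=\Omega$, or if $E=\Gamma$ and (A3) holds, then $w\in H^1(E)$.*

*Proof:* Since $b$ is Lipschitz, it suffices to show $\bar p|_E\in H^1(E)$. This is clear for $E=\Omega$. For $E=\Gamma$ and symmetric coefficients it follows from (R2).

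Now let $\Gamma$ be of class $C^{1,1}$, and consider (1.6) with general data. We have $\beta\bar p|_\Gamma\in H^{1/2}(\Gamma)$, so (R1) gives the claim whenever $g\in H^{1/2}(\Gamma)$. By linearity, only the case $F=0$, $g\in L^2(\Gamma)$ remains. The map $g\mapsto\bar p|_\Gamma$ is then bounded from $H^{-1/2}(\Gamma)$ to $H^{1/2}(\Gamma)$ by the Lax–Milgram lemma. It is bounded from $H^{1/2}(\Gamma)$ to $H^{3/2}(\Gamma)$ by (R1) and the closed graph theorem. On a $C^{1,1}$-boundary, the spaces $H^s(\Gamma)$, $|s|\le2$, form an interpolation scale (McLean, 2000, Appendix B). Hence the map is bounded from $L^2(\Gamma)$ to $H^1(\Gamma)$. ■

**Remark:** *The interpolation step is unnecessary if $y_\Gamma\in H^{1/2}(\Gamma)$, as Casas and Tröltzsch assume for boundary observation.*

## 2. Piecewise constant controls

Let $E_1,\dots,E_m\subset E$ be disjoint nonempty measurable sets of diameter at most $\sigma$ that cover $E$ up to a null set. Let $\phi_i$ be the characteristic function of $E_i$. Then (1.1) is the set of admissible step functions.

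For convex cells one can apply Poincaré's inequality on each cell. The following standard covering argument allows cells of any shape.

**Lemma 2.1** *Let $W\in H^1(\mathbb R^d)$, and let $G_1,\dots,G_n\subset\mathbb R^d$ be disjoint nonempty measurable sets of diameter at most $\sigma$. Then there are numbers $z_i$ with*

$$\sum_{i=1}^n\int_{G_i}(z_i-W)^2\le3^d\sigma^2\|\nabla W\|^2_{L^2(\mathbb R^d)}.$$

*Proof:* Tile $\mathbb R^d$ by closed cubes of side $\sigma$, and assign each $G_i$ to one cube $Q$ that it meets. Then $G_i$ lies in the concentric cube $Q'$ of side $3\sigma$. Let $z_i$ be the mean value $W_{Q'}$ of $W$ over $Q'$. By Poincaré's inequality for a cube, the sets assigned to $Q$ together contribute at most

$$\int_{Q'}(W_{Q'}-W)^2\le\Big(\frac{3\sigma}{\pi}\Big)^2\int_{Q'}|\nabla W|^2\le\sigma^2\int_{Q'}|\nabla W|^2.$$

Sum over $Q$, noting that almost every point lies in $3^d$ of the cubes $Q'$. ■

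### 2.1. Distributed control

**Theorem 2.1** *Let $E=\Omega$ and assume (A1) and (A2). Then the optimal step function satisfies $\|\bar u-\bar u_\sigma\|_{L^2(\Omega)}\le c\,\sigma$, with $c$ independent of $\sigma$ and of the partition.*

*Proof:* By Lemma 1.2 and (A1), $w$ has an extension $W\in H^1(\mathbb R^N)$. Apply Lemma 2.1 with $G_i=E_i$, and insert the resulting $z_i$ into (1.3). ■

### 2.2. Boundary control

**Theorem 2.2** *Let $E=\Gamma$ and assume (A1)–(A3). Then the optimal step function satisfies $\|\bar u-\bar u_\sigma\|_{L^2(\Gamma)}\le c\,\sigma$, with $c$ independent of $\sigma$ and of the partition.*

*Proof:* Fix a finite cover of $\Gamma$ by relatively open sets $V_k$, each a Lipschitz graph over a ball $B_k\subset\mathbb R^{N-1}$. The projection $\pi_k:V_k\to B_k$ is bijective, does not increase diameters, and changes measures by bounded factors only. By Lemma 1.2, $w\circ\pi_k^{-1}$ has an extension $W_k\in H^1(\mathbb R^{N-1})$.

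Let $\sigma_0>0$ be a Lebesgue number of the cover. If $\sigma<\sigma_0$, assign each $E_i$ to one $V_k$ containing it. Apply Lemma 2.1 to $W_k$ and the projections of the cells assigned to $V_k$, and sum over $k$. This bounds the integral in (1.3) by $c\,\sigma^2$. If $\sigma\ge\sigma_0$, the choice $z_i=0$ bounds it by $\sigma_0^{-2}\|w\|^2\sigma^2$. ■

These two statements contain Theorems 1.2 and 1.3 of Casas and Tröltzsch, 2003, together with their versions for boundary observation.

## 3. Piecewise linear boundary controls

Let $N=2$ and $E=\Gamma$, and let $\Gamma$ be a closed curve of length $L$. Functions on $\Gamma$ are regarded as $L$-periodic functions of the arc length $s$. Choose nodes $0=s_0<s_1<\dots<s_m=L$ with $s_j-s_{j-1}\le\sigma$, and put $I_j=[s_{j-1},s_j]$. The discrete controls are the continuous functions in $U^{ad}$ that are affine on each $I_j$.

A continuous piecewise affine function obeys the bounds exactly when its nodal values do. So the discrete controls form the set (1.1), with $\phi_i$ the periodic hat function of the node $s_i$.

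**Theorem 3.1** *In this setting, assume (A1)–(A3). Then, on every mesh, the optimal piecewise linear control satisfies*

$$\|\bar u-\bar u_\sigma\|_{L^2(\Gamma)}\le\frac1\lambda\Big(1+\frac{\|S\|^2}{\lambda}\Big)^{1/2}\,\Big\|\frac{d}{ds}(b\bar p)\Big\|_{L^2(\Gamma)}\ \sigma .$$

*The factor in front of $\sigma$ is finite and does not depend on the mesh.*

*Proof:* By Lemma 1.2, $w$ is absolutely continuous with $w'\in L^2(0,L)$. Take $z_i=w(s_i)$. If $s\in I_j$ and $t$ is an end point of $I_j$, the Cauchy–Schwarz inequality gives

$$(w(t)-w(s))^2\le\sigma\int_{I_j}|w'|^2.$$

On $I_j$, only the hat functions of the end points are nonzero, and they sum to one. Hence

$$\int_{I_j}\sum_i\phi_i\,(z_i-w)^2\le\sigma^2\int_{I_j}|w'|^2 .$$

Sum over $j$, and use (1.3) with $w=-b\bar p/\lambda$. ■

**Regular and polygonal domains.** The first alternative in (A3) gives Theorem 2.1 of Casas and Tröltzsch, 2003. The second, with $A=-\Delta$, gives their Theorem 2.2 on convex polygons. Convexity is not needed, the corners need not be nodes, and $y_\Gamma\in L^2(\Gamma)$ suffices in both cases.

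**The comparison function.** The well-known projection formula states that $\bar u(x)$ is the point of $[u_a,u_b]$ nearest to $w(x)$. It was not used above, but it shows that the function $v$ behind Theorem 3.1 is the ordinary Lagrange interpolant of $\bar u$. The simplification thus lies in how this familiar function is estimated: inequality (1.5) holds at almost every point, whether or not a constraint is active there.
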